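# The Minimax Rate of Local Metric Learning for Off-Policy Evaluation with Continuous Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel metric learning evaluates a deterministic policy by stretching an importance sampling kernel, at each state, along the action directions in which the reward changes slowly. We determine how much can be gained when these directions must be learned from the logged data. Suppose that the reward has its own smoothness along each of $d$ action directions, and that the directions are an unknown $\alpha$-Hölder function of an $m$-dimensional state. We prove that the minimax mean squared error is the error for known directions, *after the $m/\alpha$ smoothest directions have been made as rough as the roughest one*. In particular, with $N$ samples and $k$ relevant directions of smoothness $\beta$, the rate is $N^{-2\beta/(2\beta+\min\{d,\,k+m/\alpha\})}$. Once $m>\alpha(d-1)$, no estimator improves on the rate of an isotropic kernel. The bounds hold at every sample size. They match up to constants, except for a logarithmic gap at certain integer values of $m/\alpha$. We also give a polynomial-time estimator that adapts jointly to the bandwidth and the metric and needs no reward model.

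## 1 Introduction

A rule that prescribes several drug doses to each patient must usually be assessed from records collected under a different rule. When the new rule is deterministic and the doses are continuous, none of the recorded actions agrees with it exactly. Kernel-based importance sampling (IS) handles this off-policy evaluation (OPE) problem by borrowing rewards from nearby actions [1]. For twice differentiable rewards its mean squared error (MSE) is of order $N^{-4/(d+4)}$, which deteriorates quickly with the action dimension $d$.

Lee et al. [2] observed that the meaning of "nearby" should depend on the state. A patient may respond to only a few combinations of the drugs, and those combinations differ between patients. Their estimator, KMIS, places a Mahalanobis metric at each state and computes it from the Hessian of a fitted reward model.

Their analysis takes the Hessian as known, or as known up to a given error. It therefore leaves open whether a local metric can remove the curse of action dimension once the cost of learning it is counted. The answer is not obvious. A direction shared by all states costs only a logarithmic factor to learn [9, 10]. A direction that varies with the state is an infinite-dimensional nuisance. On the other hand, the policy value is a single average over states, and estimating it might not require recovering that nuisance.

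In this paper we determine the minimax rate for every pattern of directional smoothness. The cost of learning is governed by $\gamma=m/\alpha$, the entropy exponent of the field of directions. The anisotropy of the $\gamma$ smoothest directions is lost, and that of all other directions can be used in full (Theorem 1). The lower bound applies to every estimator, including direct and doubly robust methods. It holds even when the reward Hessian is indefinite at every target action, which is the most favorable case in [2]. Weights fixed in advance obtain none of the available gain (Proposition 1). We attain it with the value of a game in which two players propose metrics from coarse to fine scales (Theorem 2). This estimator also provides the joint choice of bandwidth and metric that [2] posed as future work.

## 2 Related Work

For deterministic policies, Kallus and Zhou [1] derived the bias and variance of kernel-based IS, and Su et al. [3] selected its scalar bandwidth by Lepski's method. Local metrics were introduced to OPE in [2], building on Noh et al. [4], and were extended to reinforcement learning in [5]. These works on metrics give no lower bounds. In causal inference, Kim and Wang [6] obtained minimax bounds for continuous treatments under isotropic smoothness. Sufficient dimension reduction for treatments [7] seeks one subspace for the whole population.

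In nonparametric statistics, anisotropic rates with known axes are classical [8]. The closest results to ours concern unknown but *constant* axes. Goldenshluger and Lepski [9] proved a pointwise oracle inequality over rotated kernels. Lepski and Serdyukova [10] showed that an unknown single index replaces $N$ by $N/\log N$. Serdyukova [11] recently proved the corresponding lower bound for general anisotropic multi-index models. In all of these settings the exponent is unaffected. We show that state-dependent axes change the exponent, and we compute the change.

Our estimator uses three earlier ideas: the convolved kernels of [9], the min-max aggregation of pairwise estimators of Juditsky and Nemirovski [12], and piecewise polynomial nets for Hölder classes [13]. Alternating the minima and maxima along a tree allows us to search exponentially many metrics in polynomial time. The failure of linear estimators on nonconvex classes, of which Proposition 1 is an instance, was studied by Cai and Low [14].

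Our lower bound treats the unknown direction as a surface hidden in the product of the state space and the frequency space of actions. It then bounds the overlap of two random surfaces. Arias-Castro et al. [15] used this second-moment strategy for hidden lattice paths, with the unpredictable paths of Benjamini et al. [16]. Our overlap calculation adapts Berman's local nondeterminism argument [17].

## 3 Preliminaries

### 3.1 Problem Setting

States $s\in[0,1]^m$ have density $p$, actions lie in $\mathbb R^d$ with $d\ge2$, and rewards lie in $[-1,1]$. We observe $N\ge3$ independent triples $(s_i,a_i,r_i)$ generated by a known behavior policy $\pi_b$. For a deterministic target policy $\pi$, write

$$u=a-\pi(s),\qquad \mu(u\mid s)=\pi_b(\pi(s)+u\mid s),\qquad f_s(u)=\mathbb E[r\mid s,\,a=\pi(s)+u].$$

The policy value is $\rho=\mathbb E_s f_s(0)$. We use Euclidean and operator norms, and fix a constant $M\ge2$.

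**Assumption 1.** (a) $\mu(u\mid s)\ge 1/M$ whenever $\|u\|\le1$. (b) $p(s)\mu(u\mid s)\le M\prod_{j=1}^d(1+u_j^2)^{-1}$.

The upper bounds use only (a) and do not require $p$ to be known. The lower bounds use only (b) and hold for each such $p$ and $\pi_b$, even when both are known. Uniform and Gaussian behavior policies are covered.

### 3.2 Kernel-Based IS with a Local Metric

Fix an integer $\ell$ that bounds all smoothness exponents below. Let $K$ be a bounded radial function, supported in $\{\|z\|\le1/(4M)\}$, such that $\int KP=P(0)$ for every polynomial $P$ of degree at most $d\ell$. The reproducing kernel at $0$ for these polynomials in $L^2$ of the ball is one choice. This kernel takes some negative values.

A *metric field* is a measurable map $s\mapsto W(s)$ into invertible $d\times d$ matrices with $\|W(s)\|\le 2M$. Its kernel is

$$K_W(u\mid s)=|\det W(s)|^{-1}K\big(W(s)^{-1}u\big).$$

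In the notation of [2], the bandwidth is $h=|\det W|^{1/d}$ and the unit-determinant Mahalanobis metric is $A=h^2(WW^\top)^{-1}$. The bias and variance of the IS estimate $N^{-1}\sum_i K_W(u_i\mid s_i)\,r_i/\mu(u_i\mid s_i)$ are controlled by

$$b(W)=\sup_{s,u}\big|(K_W*f_s)(u)-f_s(u)\big|,\qquad v(W)=\inf_s|\det W(s)|.$$

Convolutions always act on $u$ at a fixed state.

### 3.3 Rewards with a Local Geometry

A function on $\mathbb R$ is *$(\beta,L)$-smooth* if its derivative of order $\lceil\beta\rceil-1$ is Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

An *$\alpha$-frame* is a map $B:[0,1]^m\to\mathbb R^{d\times d}$ with $\|B(s)^{-1}\|\le M$ and $\alpha$-Hölder norm at most $M$. The latter means that its partial derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ are bounded by $M$, and that those of top order are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $M$.

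**Definition 1.** Let $\alpha,\beta_1,\dots,\beta_d\in(0,\ell]$ and $L_1,\dots,L_d\ge0$. The class $\mathcal F$ consists of the reward distributions for which there is an $\alpha$-frame $B$ such that

$$x\mapsto f_s\big(u+xB(s)e_j\big)\quad\text{is $(\beta_j,L_j)$-smooth for all } s,\ u,\ j.$$

Apart from the frame, $f_s$ may depend on $s$ in any measurable way. Since rewards are bounded, $L_j=0$ means that the $j$-th direction has no effect. We study the minimax risk

$$\mathcal R_N=\inf_{\hat\rho}\sup_{\mathcal F}\mathbb E(\hat\rho-\rho)^2 .$$

Constants $c,C>0$ may depend on $d,m,\ell,M,\alpha$ and the $\beta_j$. Unless stated otherwise, they depend on neither $N$ nor the $L_j$.

## 4 The Limits of Local Metric Learning

### 4.1 The Minimax Rate

For a bias level $t\in(0,1]$, the usable kernel width in direction $j$ is

$$h_j(t)=\min\{1,H_j(t)\},\qquad H_j(t)=(t/L_j)^{1/\beta_j}\in(0,\infty].$$

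Let $h_{(1)}\le\dots\le h_{(d)}$ be the sorted widths. A kernel aligned with $B$ can cover a volume $\prod_jh_j$, whereas an isotropic kernel can cover only $h_{(1)}^d$. The variance is of order $1/(N\cdot\text{volume})$. We first show that exceeding the isotropic volume requires learning from the data.

**Proposition 1.** *For any fixed weight function $\varpi$ and any $t\in(0,1]$, the estimator $N^{-1}\sum_i\varpi(s_i,u_i)r_i$ has worst-case MSE over $\mathcal F$ at least*

$$c\min\Big\{t^2,\ \frac1{N\,h_{(1)}(t)^d}\Big\}.$$

The proof averages the reward over constant frames. (See Appendix B.1.)

To describe what learning achieves, define

$$\gamma=\frac m\alpha,\qquad \kappa_j=\min\big\{1,\max\{0,\gamma-(d-j)\}\big\},\qquad V(t)=\prod_{j=1}^d h_{(j)}(t)^{1-\kappa_j}\,h_{(1)}(t)^{\kappa_j}. \tag{1}$$

Thus $V$ is the volume left after the $\lfloor\gamma\rfloor$ longest sides of the ideal kernel are shrunk to its shortest side. The fractional part of $\gamma$ shrinks the next side part of the way. Let

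$$t_N=\sup\{t\in(0,1]:Nt^2V(t)\le1\}. \tag{2}$$

Finally, set $\Lambda_N=1$ unless $\gamma\in\{1,\dots,d-1\}$, in which case

$$\Lambda_N=\Big(1+\log\frac{h_{(d-\gamma+1)}(t_N)}{h_{(d-\gamma)}(t_N)}\Big)^{\gamma+1}.$$

Whenever $t_N<1$, we have $\Lambda_N\le(1+\log N)^{\gamma+1}$.

**Theorem 1.** *Under Assumption 1, for every $N\ge3$ and all $L_1,\dots,L_d\ge0$,*

$$c\,t_N^2/\Lambda_N\ \le\ \mathcal R_N\ \le\ C\,t_N^2 .$$

*The lower bound remains valid when rewards are restricted to $\{-1,1\}$ and frames are restricted to be orthonormal. If at least two $L_j$ are positive, one may also require $\nabla^2f_s(0)$ to have eigenvalues of both signs at every state.*

The proof is in Appendices B.2 and B.3. The formula comes from the following trade-off. Suppose that all kernel widths are capped at $w$. The frame is then needed only to accuracy $h_{(1)}/w$, and frames have entropy of order $(w/h_{(1)})^\gamma$ at that accuracy. Searching among them multiplies the variance by this entropy, so the effective volume is

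$$G(w)=\Big(\frac{h_{(1)}}{w}\Big)^{\gamma}\prod_{j=1}^d\min\{h_j,w\},\qquad w\ge h_{(1)}. \tag{3}$$

Its maximum is $V$, attained at $w^*=h_{(j^*)}$ with $j^*=\max\{1,d-\lfloor\gamma\rfloor\}$. To show that no other procedure does better, we use a frame that is random at every spatial scale.

**Corollary 1.** *Fix the $L_j$, not all zero. Put $\beta_j=\infty$ when $L_j=0$, and order the directions so that $\beta_1\le\dots\le\beta_d$. Then, with constants depending also on the $L_j$,*

$$t_N^2\asymp N^{-2/(2+\sigma)},\qquad \sigma=\sum_{j=1}^d\Big(\frac{1-\kappa_j}{\beta_j}+\frac{\kappa_j}{\beta_1}\Big).$$

*This is the order of $\mathcal R_N$ if $\gamma\notin\{1,\dots,d-1\}$. Otherwise it is the order up to a factor $(\log N)^{\gamma+1}$.*

This follows from Theorem 1 because $h_{(j)}(t)\asymp t^{1/\beta_j}$. Known axes give $\sigma=\sum_j1/\beta_j$, and an isotropic kernel gives $\sigma=d/\beta_1$. Metric learning improves on the isotropic exponent exactly when $\beta_{j^*}>\beta_1$. If $m\ge\alpha(d-1)$, it never does.

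### 4.2 A Polynomial-Time Adaptive Algorithm

For two metric fields $W$ and $W'$, define

$$T(W,W')=\frac1N\sum_{i=1}^N\big(K_W+K_{W'}-K_W*K_{W'}\big)(u_i\mid s_i)\,\frac{r_i}{\mu(u_i\mid s_i)}. \tag{4}$$

This statistic has small bias as soon as *either* field suits the reward. We let one player choose $W$ to minimize it and another choose $W'$ to maximize it. Each player could choose a suitable field, so neither can push the value far from $\rho$. This is true for any order of moves, which leaves us free to choose an order that makes the game easy to solve.

**Templates.** Let $n=\lceil\log_2N\rceil$. A template $\omega=(w,J,\nu)$ consists of:

- widths $w\in\{1,2^{-1},\dots,2^{-n}\}^d$;
- an integer depth $J\ge0$ with $2^{Jm}\le N$;
- a resolution $\nu\in\{0,\dots,\ell J\}$ if $J\ge1$, or $\nu\in\{0,\dots,n\}$ if $J=0$.

Set $\eta_l=2^{-l\nu/J}$ for $0\le l\le J$ if $J\ge1$, and $\eta_0=2^{-\nu}$ if $J=0$. In both cases set $\eta_{-1}=1$.

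**Labels.** Partition $[0,1]^m$ into dyadic cells, with side $2^{-l}$ at level $l$. A label for a cell $Q$ at level $l\le J$ is a $d\times d$ matrix polynomial of degree at most $\ell$ with coefficients in $\eta_l\mathbb Z$. Coefficients are taken in the coordinates that rescale $Q$ to the unit cube. A label is *legal* if, in these coordinates, each coefficient differs from that of the parent's label by at most $C_0\eta_{l-1}$. The parent of the root has label $0$.

A legal labeling of levels $0,\dots,J$ determines a field

$$W(s)=\tilde B(s)\operatorname{diag}(w).$$

Here $\tilde B(s)$ is the value at $s$ of the level-$J$ label if that matrix and its inverse have norm at most $2M$, and $\tilde B(s)=I$ otherwise. Let $\mathcal W_\omega$ be the set of these fields. With $\varphi(y)=\sqrt y+y$, put

$$y_\omega=\frac{2^{Jm}+\log N}{N\prod_jw_j},\qquad \operatorname{pen}(\omega)=C_1\varphi(y_\omega).$$

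The constants $C_0$ and $C_1$ are sufficiently large and depend only on $d,m,\ell,M$.

> **Algorithm 1: Metric game for kernel-based IS**
>
> **Input:** the data, $\pi$, $\pi_b$, $\ell$, $M$.
>
> 1. The minimizer names a template $\omega$. The maximizer then names a template $\omega'$.
> 2. For $l=0,1,\dots,\max\{J,J'\}$, the minimizer gives legal labels to all cells of level $l$ in its own tree. The maximizer then does the same in its tree. A player whose depth is less than $l$ keeps the parent labels.
> 3. For the resulting fields, the payoff is $T(W,W')+\operatorname{pen}(\omega)-\operatorname{pen}(\omega')$.
>
> **Output:** the value $\hat\rho$ of this game, clipped to $[-1,1]$.

**Theorem 2.** *For fixed $d,m,\ell,M$, Algorithm 1 uses $N^{O(1)}$ arithmetic operations and evaluations of the kernels in (4). Under Assumption 1(a), for every reward distribution,*

$$\mathbb E(\hat\rho-\rho)^2\le C\min_{\omega}\min_{W\in\mathcal W_\omega}\big\{b(W)^2+y_\omega\big\}. \tag{5}$$

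*Consequently, without knowledge of $\alpha$, the $\beta_j$ or the $L_j$,*

$$\sup_{\mathcal F}\mathbb E(\hat\rho-\rho)^2\le C\,t_N^2\Big[1+\Big(\frac{h_{(1)}}{w^*}\Big)^{\gamma}\log N\Big], \tag{6}$$

*where the widths are evaluated at $t_N$. If the frame is constant, the MSE is also at most $Ct_\circ^2$, where $t_\circ=\sup\{t\in(0,1]:Nt^2\prod_jh_j(t)\le\log N\}$.*

The risk bounds follow by letting each player in turn commit to a good field. (See Appendix B.4.) The game is solved by backward induction on the tree. (See Appendix C.)

Since $V\le(w^*)^d$, any polynomial gain over the isotropic volume forces $w^*/h_{(1)}$ to grow polynomially. The bracket in (6) is then bounded. Adaptation therefore costs only a constant whenever metric learning improves the exponent.

## 5 Examples

### 5.1 Dummy Action Directions

Suppose that at each state the reward varies in only $k<d$ directions, each with smoothness $(\beta,1)$. Unless $m/\alpha=d-k$, Theorem 1 gives

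$$\mathcal R_N\asymp N^{-\frac{2\beta}{2\beta+\min\{d,\;k+m/\alpha\}}}.$$

At $m/\alpha=d-k$ the same holds up to a logarithmic factor. The table shows the MSE exponent for $d=10$, $k=1$ and $\alpha=\beta=2$.

| Known frame | $m=2$ | $m=6$ | $m=12$ | $m\ge18$ | Isotropic kernel |
|---|---|---|---|---|---|
| $4/5$ | $2/3$ | $1/2$ | $4/11$ | $2/7$ | $2/7$ |

In the absolute error and Warfarin experiments of [2], the relevant direction is the same at every state. For constant frames, Theorem 2 gives $(\log N/N)^{2\beta/(2\beta+k)}$ in any state dimension. This is the rate of the regression lower bounds in [10, 11]. Theorem 1 shows that gains seen with a constant frame need not survive when the relevant direction varies between patients.

### 5.2 Unequal Curvatures

Consider twice continuously differentiable rewards satisfying

$$-\Gamma(s)\preceq\nabla^2f_s(u)\preceq\Gamma(s),\qquad \Gamma(s)=U(s)\operatorname{diag}(\lambda_1,\dots,\lambda_d)U(s)^\top,$$

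where $U$ is an unknown orthonormal $\alpha$-frame and $\lambda_1\ge\dots\ge\lambda_d>0$. This class lies in $\mathcal F$ with $\beta_j=2$ and $L_j=\lambda_j$. By Lemma 6 below, it contains all the rewards used in our lower bound, so Theorem 1 applies to it. When $t_N<\min\{1,\lambda_d\}$,

$$t_N^2=\Big(\frac1N\prod_{j=1}^d\tilde\lambda_j^{1/2}\Big)^{4/(d+4)},\qquad \tilde\lambda_j=\lambda_j^{1-\kappa_j}\lambda_1^{\kappa_j}.$$

With known eigenvectors, the product would be $\sqrt{\det\Gamma}$. Learning them raises the $\gamma$ smallest eigenvalues to the largest one. The constants in Theorem 1 are uniform over all spectra.

## 6 Conclusion

We determined the minimax exponent for evaluating a deterministic policy when the geometry of the reward varies with the state and must be learned. A Hölder frame costs its $m/\alpha$ smoothest directions, and one polynomial-time estimator recovers all of the remaining gain.

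The risk is determined up to constants except when $\gamma\in\{1,\dots,d-1\}$, where we have not identified the exact logarithmic factor. Such factors also arise at the critical dimension of hidden path detection [15, 18]. Our constants depend on $d$, so the results do not address the dimension-dependent constant factors studied in [2]. The degree of the polynomial running time grows with $d$, $m$ and $\ell$, and a fast implementation remains to be developed.

## Appendix A: Derivation Details

### A.1 Effective Volume

**Lemma 1.** *The function $G$ in (3) has maximum $G(w^*)=V$. Its set of maximizers $\mathcal I$ is $[h_{(d-\gamma)},h_{(d-\gamma+1)}]$ if $\gamma\in\{1,\dots,d-1\}$, and $\{w^*\}$ otherwise. Moreover,*

$$G(w)\le V\,2^{-c\operatorname{dist}(\log_2w,\ \log_2\mathcal I)}.$$

*Proof.* As a function of $\log w$, $\log G$ is continuous and piecewise linear, with right slope $\#\{j:h_j>w\}-\gamma$. For $h_{(1)}\le w<w^*$, the count is at least $\lfloor\gamma\rfloor+1$. For $w\ge w^*$, it is at most $\lfloor\gamma\rfloor$. Hence $w^*$ is a maximizer, and substituting it into (3) gives the expression in (1).

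The slopes belong to the finite set $\{0,\dots,d-1\}-\gamma$, so the nonzero slopes are bounded away from zero. A zero slope occurs exactly when $\gamma\in\{1,\dots,d-1\}$ and $h_{(d-\gamma)}\le w<h_{(d-\gamma+1)}$. ∎

### A.2 Bias in an Approximate Frame

**Lemma 2.** *Let the reward belong to $\mathcal F$ with frame $B$, and let $D=\operatorname{diag}(w)$. Suppose that $W=\tilde BD$ is a metric field with $\sup_s\|\tilde B(s)-B(s)\|\le C'\min_jw_j/\max_jw_j$. Then $b(W)\le C\sum_jL_jw_j^{\beta_j}$, where $C$ also depends on $C'$.*

*Proof.* Fix $s$ and $u$. Put $F(x)=f_s(u+BDx)$ and

$$E=D^{-1}B^{-1}\tilde BD=I+D^{-1}B^{-1}(\tilde B-B)D.$$

Then $\|E\|\le R:=1+MC'$. Since $K$ is even, $(K_W*f_s)(u)=\int K(z)F(Ez)\,dz$.

Work with the supremum norm on $[-R,R]^d$. Let $\Pi_j$ be Lagrange interpolation in the $j$-th coordinate at $\ell$ fixed nodes of $[-R,R]$. It is a bounded operator that reproduces polynomials of degree less than $\ell$ in that coordinate. The function $F$ is $(\beta_j,L_jw_j^{\beta_j})$-smooth in $x_j$, so comparison with its Taylor polynomial gives $\|F-\Pi_jF\|_\infty\le CL_jw_j^{\beta_j}$.

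The polynomial $P=\Pi_1\cdots\Pi_dF$ has degree at most $d\ell$, and

$$F-P=\sum_j\Pi_1\cdots\Pi_{j-1}(F-\Pi_jF).$$

Thus $\|F-P\|_\infty\le C\sum_jL_jw_j^{\beta_j}$. Finally, $\int K(z)P(Ez)\,dz=P(0)$, so

$$\Big|\int K(z)F(Ez)\,dz-F(0)\Big|\le(1+\|K\|_1)\|F-P\|_\infty.\qquad∎$$

### A.3 The Pairwise Statistic and the Templates

**Lemma 3.** *For metric fields $W$ and $W'$, we have $|\mathbb ET(W,W')-\rho|\le Cb(W)$. Moreover, $T(W,W')-\mathbb ET(W,W')=X(W)+Y(W,W')$, where for all $x>0$,*

$$\mathbb P\Big(|X(W)|>C\varphi\Big(\frac{x}{Nv(W)}\Big)\Big)\le2e^{-x},\qquad \mathbb P\Big(|Y(W,W')|>C\varphi\Big(\frac{x}{Nv(W')}\Big)\Big)\le2e^{-x}.$$

*Proof.* All kernels in (4) are even and supported in the unit ball. With $\Delta_s=K_W*f_s-f_s$,

$$\mathbb ET-\rho=\mathbb E_s\big[\Delta_s(0)-(K_{W'}*\Delta_s)(0)\big].$$

This has absolute value at most $(1+\|K\|_1)b(W)$.

Let $X$ be the centered contribution of $K_W$ to (4), and $Y$ that of $K_{W'}-K_W*K_{W'}$. By Young's inequality, the latter kernel has $L^1$ norm at most $C$ and supremum at most $C/v(W')$. By Assumption 1(a), each summand of $Y$ has absolute value and second moment at most $C/v(W')$. Bernstein's inequality gives the bound for $Y$. The same argument applies to $X$. ∎

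**Lemma 4.** *Let $\omega=(w,J,\nu)$ be a template.*

*(i) We have $\log|\mathcal W_\omega|\le C(2^{Jm}+\nu)$, and $v(W)\ge(2M)^{-d}\prod_jw_j$ for every $W\in\mathcal W_\omega$.*

*(ii) Let $B$ be an $\alpha$-frame. Suppose that $\nu\le\alpha J$, or that $J=0$ and $B$ is constant. Then $\mathcal W_\omega$ contains a field $\tilde B\operatorname{diag}(w)$ with $\sup_s\|\tilde B(s)-B(s)\|\le C2^{-\nu}$.*

*The constants depend only on $d,m,\ell,M$.*

*Proof.* (i) Given its parent's label, a cell has at most $(C\eta_{l-1}/\eta_l)^C$ legal labels. The ratio $\eta_{l-1}/\eta_l$ is at most $2^\ell$ if $J\ge1$, and equals $2^\nu$ if $J=0$. There are at most $2\cdot2^{Jm}$ cells, which gives the count. The determinant bound follows from $\|\tilde B^{-1}\|\le2M$.

(ii) On a cell $Q$ of level $l$, take the Taylor polynomial of $B$ of degree $\lceil\alpha\rceil-1$ at a corner, and round its rescaled coefficients to $\eta_l\mathbb Z$. Call the result $P_Q$. The Taylor error is at most $C2^{-l\alpha}\le C\eta_l$ in the first case, and zero in the second. Hence $\sup_Q\|P_Q-B\|\le C\eta_l$.

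It follows that $P_Q$ differs from its parent's label by at most $C\eta_{l-1}$ on $Q$. This includes the root, since $\|B\|\le M$. The supremum and coefficient norms are equivalent on polynomials of bounded degree, so these labels are legal for large $C_0$.

Now let $Q$ have level $J$, and put $\delta=\|P_Q(s)-B(s)\|\le C2^{-\nu}$. If $\delta\le1/(2M)$, then $P_Q(s)$ and its inverse have norm at most $2M$, so $\tilde B(s)=P_Q(s)$. Otherwise, $\|\tilde B(s)-B(s)\|\le3M\le6M^2\delta$. ∎

### A.4 Rewards with Separated Spectra

Fix $t\in(0,1]$ and order the directions so that $H_1\le\dots\le H_d$ at this $t$. Permuting the columns of a frame gives a frame, so no generality is lost. We use the convention $x/\infty=0$.

Choose a real even Schwartz function $\chi_0$ with $\chi_0(0)=1$ whose Fourier transform is nonnegative and supported in $[-1/2,1/2]$. Then $-1/4\le\chi_0''(0)\le0$. Set

$$\chi(x)=(1+x^2/4)\chi_0(x),\qquad\psi(x)=\chi(x)\cos x.$$

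The spectrum of $\chi$ lies in $[-1/2,1/2]$, and that of $\psi$ lies in $\{1/2\le|\xi|\le3/2\}$. Also $\psi''(0)<0<\chi''(0)$. For $\tau>0$ and $\theta=(\theta_2,\dots,\theta_d)\in[-1,1]^{d-1}$, define

$$F_\theta(u)=\tau\,\psi\Big(\frac{u_1+\sum_{j\ge2}\theta_ju_j}{H_1}\Big)\prod_{j\ge2}\chi\Big(\frac{u_j}{H_j}\Big).$$

We also use the reference density $q(u)=\prod_jq_0(u_j)$, where

$$q_0(x)=\frac1{2\pi}\Big[\frac{\sin^2x}{x^2}+\frac{\cos^2x}{(x-\pi/2)^2}\Big].$$

The density $q_0$ is bounded, its Fourier transform is supported in $[-2,2]$, and $q_0(x)\ge c/(1+x^2)$. By Assumption 1(b), there is a constant $C_2\ge1$ such that

$$p(s)\mu(u\mid s)\le C_2\,q(u). \tag{7}$$

**Lemma 5.** *With $\delta_j=10h_1/h_j$,*

$$\Big|\int F_\theta F_{\theta'}\,q\Big|\le C\tau^2\Big(\prod_jh_j\Big)\mathbf 1\big\{|\theta_j-\theta'_j|\le\delta_j\text{ for all }j\ge2\big\}.$$

*Proof.* Integrate $F_\theta^2q$ over $u_1$ first, and then over the other coordinates. The $j$-th integral contributes at most $C\min\{1,H_j\}$. Cauchy–Schwarz now gives the bound without the indicator. If $H_1\ge1$, then every $\delta_j$ equals $10$ and the indicator equals one.

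Suppose that $H_1<1$. The function $F_\theta$ is the Fourier transform of a finite measure supported where

$$|\xi_1|\ge\frac1{2h_1},\qquad|\xi_j-\theta_j\xi_1|\le\frac1{2h_j}\quad(j\ge2).$$

The integral vanishes unless there are such frequencies $\xi$ for $\theta$ and $\xi'$ for $\theta'$ with $\|\xi-\xi'\|_\infty\le2$. In that case,

$$|\theta_j-\theta_j'|\,|\xi_1|\le|\theta_j\xi_1-\xi_j|+|\xi_j-\xi_j'|+|\xi_j'-\theta_j'\xi_1'|+|\theta_j'|\,|\xi_1'-\xi_1|\le\frac1{h_j}+4\le\frac5{h_j}.$$

Hence $|\theta_j-\theta'_j|\le\delta_j$. ∎

**Lemma 6.** *There are $c_0,c_1\in(0,1)$ with the following property. Suppose that $\theta(\cdot)$ has $\alpha$-Hölder norm at most $c_0$ and that $\tau\le c_1t$. Then, for either sign, the $\{-1,1\}$-valued reward with mean $f_s=\pm F_{\theta(s)}$ belongs to $\mathcal F$ with an orthonormal frame, and its value is $\pm\tau$. If $H_2<\infty$, then $\nabla^2f_s(0)$ is indefinite for every $s$. If all $\beta_j=2$, the reward satisfies the Hessian bounds of Section 5.2 with $\lambda_j=L_j$.*

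*Proof.* We have $F_\theta(0)=\tau$, and $|F_\theta|\le C\tau\le1$ for small $c_1$. Use the coordinates $z=\bar B^{-1}u$, where $\bar B$ has columns $e_1$ and $e_j-\theta_je_1$ for $j\ge2$. In these coordinates,

$$F_\theta=\tau\psi(z_1/H_1)\prod_{j\ge2}\chi(z_j/H_j).$$

Its Hessian at $0$ is diagonal, with entries of both signs if $H_2<\infty$. A linear change of coordinates preserves indefiniteness.

Apply Gram–Schmidt to the columns of $\bar B$, from last to first. This gives an orthogonal matrix $U=\bar BE$ with $E$ lower triangular. Both $U$ and $E$ are smooth functions of $\theta$ and equal $I$ at $\theta=0$. For small $c_0$, the map $s\mapsto U(\theta(s))$ is therefore an $\alpha$-frame, and $\|E\|\le2$.

Moving along $Ue_j$ changes only the coordinates $z_i$ with $i\ge j$, and these have $H_i\ge H_j$. The derivative of order $k$ in this direction is thus bounded by $C_k\tau H_j^{-k}$. Interpolating between $k=\lceil\beta_j\rceil-1$ and $k=\lceil\beta_j\rceil$ gives the Hölder constant

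$$C\tau H_j^{-\beta_j}=C\tau L_j/t\le L_j.$$

Finally, if all $\beta_j=2$, then for every $y\in\mathbb R^d$,

$$\big|(Uy)^\top\nabla^2F_\theta\,(Uy)\big|\le C\tau\sum_i\frac{(Ey)_i^2}{H_i^2}\le C\tau\sum_j\frac{y_j^2}{H_j^2}\le\sum_jL_jy_j^2.\qquad∎$$

### A.5 Overlap of Two Random Frames

**Lemma 7.** *There is $c_2>0$ with the following property. Let $\varepsilon_l\in(0,1]$ satisfy $\sum_{l\ge0}\varepsilon_l\le5$, and put*

$$a_l=c_2\varepsilon_l2^{-l\alpha},\qquad p_l=\prod_{j\ge2}\min\{1,\delta_j/a_l\},\qquad S=\sum_{l\ge0}2^{-lm}p_l.$$

*There is a random field $\theta(\cdot)$, with $\alpha$-Hölder norm at most $c_0$, such that its overlap with an independent copy $\theta'$,*

$$Z=\operatorname{Leb}\big\{s\in[0,1]^m:|\theta_j(s)-\theta'_j(s)|\le\delta_j\text{ for all }j\ge2\big\},$$

*satisfies $\mathbb Ee^{\lambda Z}\le(1-8^m\lambda S)^{-1}$ whenever $0\le8^m\lambda S<1$.*

*Proof.* Let $\Phi$ be smooth, equal to $1$ on $[0,1]^m$, and zero outside $(-1,2)^m$. With independent vectors $\zeta_{l,z}$ uniform on $[-1,1]^{d-1}$, define

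$$\theta(s)=\sum_{l\ge0}a_l\sum_{z\in\mathbb Z^m}\zeta_{l,z}\,\Phi(2^ls-z).$$

The bumps at one level have bounded overlap, so the inner sum has $\alpha$-Hölder norm at most $C2^{l\alpha}$. The norm of $\theta$ is then at most $5Cc_2$, which is at most $c_0$ for small $c_2$.

Condition on $\theta'$, and let $\mathcal E(s)$ be the event that $s$ belongs to the overlap. For distinct points $s^1,\dots,s^k$, set $l_1=0$. For $i\ge2$, let $l_i$ be the least $l\ge0$ with

$$2^{1-l}\le\min_{i'<i}\|s^i-s^{i'}\|_\infty.$$

The bump indexed by $(l_i,\lfloor2^{l_i}s^i\rfloor)$ equals $1$ at $s^i$ and vanishes at all earlier points. Condition on every coefficient except the one for this bump. The events $\mathcal E(s^{i'})$ with $i'<i$ are then determined, while $\theta(s^i)$ is uniform on a cube of side $2a_{l_i}$. The conditional probability of $\mathcal E(s^i)$ is therefore at most $p_{l_i}$. By induction,

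$$\mathbb P\Big(\bigcap_{i\le k}\mathcal E(s^i)\Big)\le\prod_{i\le k}p_{l_i}.$$

For $l\ge1$, the equality $l_i=l$ requires $s^i$ to lie within distance $2^{2-l}$ of an earlier point. Such points form a set of measure at most $(i-1)8^m2^{-lm}$. For any choice of the earlier points, it follows that

$$\int p_{l_i}\,ds^i\le p_0+(i-1)8^m\sum_{l\ge1}2^{-lm}p_l\le i\,8^mS.$$

Integrating over $s^k,\dots,s^1$ in this order gives $\mathbb EZ^k\le k!\,(8^mS)^k$. Summing the exponential series proves the lemma. ∎

## Appendix B: Proofs

### B.1 Proof of Proposition 1

Use Appendix A.4 with $\tau=c_1t$. Let $\theta$ be constant in $s$ and uniform on $[-c_0/d,c_0/d]^{d-1}$, and put $\bar F=\mathbb E_\theta F_\theta$. Norms and inner products in this proof are taken under $p(s)\mu(u\mid s)$. By (7) and Lemma 5,

$$\|\bar F\|^2\le C_2\,\mathbb E_{\theta,\theta'}\int F_\theta F_{\theta'}q\le C\tau^2\prod_jh_j\prod_{j\ge2}\frac{h_1}{h_j}=C\tau^2h_1^d.$$

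When the rewards are independent fair signs, the MSE is $\|\varpi\|^2/N$. We may therefore assume $\|\varpi\|<\infty$.

The expectation of the estimator, averaged over $\theta$, is $\langle\varpi,\bar F\rangle$. If this is less than $\tau/2$, the bias is at least $\tau/2$ in absolute value for some $\theta$. Otherwise Cauchy–Schwarz gives $\|\varpi\|^2\ge ch_1^{-d}$, and the MSE under fair signs is at least $c/(Nh_1^d)$. ∎

### B.2 Proof of Theorem 1: Lower Bound

Use Appendix A.4 with $t=t_N$. By continuity, $Nt^2V(t)\le1$.

**Step 1: Choice of the prior.** Put $x_l=h_12^{l\alpha}$, so that $2^{-lm}=(h_1/x_l)^\gamma$. The quantities in Lemma 7 satisfy

$$2^{-lm}p_l\prod_jh_j\le C\Big(\frac{h_1}{x_l}\Big)^\gamma\prod_j\min\Big\{h_j,\frac{x_l}{\varepsilon_l}\Big\}\le C\min\big\{\varepsilon_l^{-\gamma}V,\ \varepsilon_l^{-d}G(x_l)\big\}. \tag{8}$$

For the first term of the minimum we used $G(x_l/\varepsilon_l)\le V$.

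With $\mathcal I$ as in Lemma 1, let $\mathcal J=\{y\ge0:h_12^{y\alpha}\in\mathcal I\}$. This is an interval, possibly a single point, and its length $\Delta$ satisfies $(1+\Delta)^{\gamma+1}\le C\Lambda_N$. Choose

$$\varepsilon_l=\begin{cases}(1+\Delta)^{-1},&l\in\mathcal J,\\ (1+\operatorname{dist}(l,\mathcal J))^{-2},&l\notin\mathcal J.\end{cases}$$

The interval contains at most $1+\Delta$ integers, so $\sum_l\varepsilon_l\le1+\pi^2/3<5$. Use the first bound in (8) for $l\in\mathcal J$. For the other levels, use the second bound together with Lemma 1. This gives

$$S\prod_jh_j\le CV\Big[(1+\Delta)^{\gamma+1}+\sum_{l\notin\mathcal J}(1+\operatorname{dist}(l,\mathcal J))^{2d}\,2^{-c\operatorname{dist}(l,\mathcal J)}\Big]\le C\Lambda_NV. \tag{9}$$

Take $\tau=c_3t/\sqrt{\Lambda_N}$ with $c_3\le c_1$. Draw $\theta$ as in Lemma 7, and use $\{-1,1\}$-valued rewards with mean $+F_{\theta(s)}$ or $-F_{\theta(s)}$. By Lemma 6, these two priors are supported on the subclass described in the theorem. Their policy values are $+\tau$ and $-\tau$.

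**Step 2: Testing under the reference design.** Suppose first that we observe $N'=\lceil2C_2N\rceil$ samples with $s$ uniform and $u\sim q$ independent of $s$. Let $\mathbb Q_+$ and $\mathbb Q_-$ be the two mixture laws, and let $\mathbb Q_0$ be the law with fair signs as rewards. Given $\theta$, the likelihood ratio with respect to $\mathbb Q_0$ is $\prod_i(1\pm r_iF_{\theta(s_i)}(u_i))$. By Lemma 5,

$$1+\chi^2(\mathbb Q_\pm\,\|\,\mathbb Q_0)=\mathbb E_{\theta,\theta'}\Big(1+\iint F_{\theta(s)}F_{\theta'(s)}\,q\,du\,ds\Big)^{N'}\le\mathbb Ee^{\lambda Z},$$

where $\lambda=CN'\tau^2\prod_jh_j$. By (9),

$$\lambda S\le Cc_3^2\,Nt^2V\le Cc_3^2.$$

For small $c_3$, Lemma 7 bounds both chi-squared divergences by $1/16$. Hence $\operatorname{TV}(\mathbb Q_\pm,\mathbb Q_0)\le1/8$, and $\operatorname{TV}(\mathbb Q_+,\mathbb Q_-)\le1/4$.

**Step 3: Transfer to the behavior policy.** Accept each reference sample with probability $p(s)\mu(u\mid s)/(C_2q(u))$, which is at most one by (7). The waiting time for $N$ acceptances has mean $C_2N$. By Markov's inequality, at least $N$ of the $N'$ samples are accepted with probability at least $1/2$. This probability does not depend on the reward distribution.

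Conditionally on that event, the first $N$ accepted samples have exactly the law of the logged data. By data processing, the two mixture laws $\mathbb P_\pm$ of the logged data satisfy

$$\operatorname{TV}(\mathbb P_+,\mathbb P_-)\le2\operatorname{TV}(\mathbb Q_+,\mathbb Q_-)\le\tfrac12.$$

Give the two priors equal weight. Any estimator then has the wrong sign, or equals zero, with probability at least $1/4$. Its worst-case MSE is at least $\tau^2/4=c\,t_N^2/\Lambda_N$. ∎

### B.3 Proof of Theorem 1: Upper Bound

If $t_N=1$, the estimator $0$ suffices. Otherwise put $t=t_N$, so that $Nt^2V=1$. In particular $h_{(1)}\ge V\ge1/N$, which also proves the bound on $\Lambda_N$ stated before the theorem.

Let $w_j$ be the largest power of two not exceeding $\min\{h_j,w^*\}$, and set

$$J=\big\lfloor\alpha^{-1}\log_2(w^*/h_{(1)})\big\rfloor,\qquad\nu=\lfloor\alpha J\rfloor.$$

Since $G(w^*)=V$, we have $2^{Jm}\le(w^*/h_{(1)})^\gamma\le1/V\le N$. Thus $\omega^*=(w,J,\nu)$ is a template, and

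$$\frac1{N\prod_jw_j}\le2^dt^2\Big(\frac{h_{(1)}}{w^*}\Big)^\gamma,\qquad\frac{2^{Jm}}{N\prod_jw_j}\le2^dt^2. \tag{10}$$

Moreover, $2^{-\nu}\le2^{\alpha+1}h_{(1)}/w^*\le2^{\alpha+2}\min_jw_j/\max_jw_j$. Since $w_j\le H_j$, Lemmas 4(ii) and 2 provide a field $W^*\in\mathcal W_{\omega^*}$ with

$$b(W^*)\le Ct. \tag{11}$$

Run Algorithm 1 with both players restricted to $\omega^*$, so that the penalties cancel. Either player can commit to the labeling of $W^*$, and $T$ is symmetric. The value of the game therefore lies between $\min_{W'}T(W^*,W')$ and $\max_{W'}T(W^*,W')$. By Lemma 3,

$$|\hat\rho-\rho|\le Ct+|X(W^*)|+\max_{W'\in\mathcal W_{\omega^*}}|Y(W^*,W')|.$$

Here $\log|\mathcal W_{\omega^*}|\le C2^{Jm}$, because $\nu\le\ell J$. By a union bound and (10), for every $x\ge0$ the last two terms sum to at most $C(1+x)t$ with probability at least $1-4e^{-x}$. Integrating this tail gives $\mathbb E(\hat\rho-\rho)^2\le Ct^2$. ∎

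### B.4 Proof of Theorem 2

Fix a template $\omega$ and a field $W\in\mathcal W_\omega$. The number of templates is $n_0\le(C\log N)^{d+2}$. Apply Lemma 3 to $X(W)$ with $x=\log(4N)$. For every template $\omega'$ and every $W'\in\mathcal W_{\omega'}$, apply it to $Y(W,W')$ with

$$x=\log\big(4Nn_0|\mathcal W_{\omega'}|\big)\le C\big(2^{J'm}+\log N\big).$$

For large $C_1$, with probability at least $1-1/N$,

$$|T(W,W')-\rho|\le Cb(W)+\operatorname{pen}(\omega)+\operatorname{pen}(\omega')\quad\text{for all }\omega'\text{ and }W'\in\mathcal W_{\omega'}.$$

On this event, a minimizer who commits to $(\omega,W)$ keeps the payoff at most $\rho+Cb(W)+2\operatorname{pen}(\omega)$. By symmetry of $T$, a maximizer who commits to $(\omega,W)$ keeps it at least $\rho-Cb(W)-2\operatorname{pen}(\omega)$. Clipping bounds the error by $2$ everywhere, so

$$\mathbb E(\hat\rho-\rho)^2\le\min\big\{4,\ Cb(W)^2+C\varphi(y_\omega)^2+4/N\big\}\le C\big(b(W)^2+y_\omega\big).$$

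This proves (5).

The bound (6) is trivial if $t_N=1$. Otherwise it follows by inserting $(\omega^*,W^*)$ into (5) and using (10) and (11).

For a constant frame, we may assume $t_\circ<1$. Then $\prod_jh_j(t_\circ)=\log N/(Nt_\circ^2)\ge1/N$. Round each $h_j(t_\circ)$ down to a power of two $w_j$, and take $J=0$ and $\nu=n$. Since $2^{-n}\le\min_jw_j$, Lemmas 4(ii) and 2 give a field with $b(W)\le Ct_\circ$. Also $y_\omega\le Ct_\circ^2$, so (5) gives the last claim. The running time is established in Appendix C. ∎

## Appendix C: Algorithm Details

Fix the two templates, and let $\bar J=\max\{J,J'\}$. For a cell $Q$ of level $\bar J$ on which the players have labels $P$ and $P'$, let $\Psi(Q,P,P')$ be the part of the sum (4) with $s_i\in Q$. For a coarser cell, define

$$\Psi(Q,P,P')=\sum_{\tilde Q\text{ child of }Q}\ \min_{\tilde P}\ \max_{\tilde P'}\ \Psi(\tilde Q,\tilde P,\tilde P'),$$

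where $\tilde P$ and $\tilde P'$ range over the labels of $\tilde Q$ available to the two players after $P$ and $P'$. These sets are nonempty, because rounding the parent's label always gives a legal label.

The statistic (4) is additive over cells, and the moves available in a cell depend only on its parent's label. The minima and maxima over a whole level therefore separate across cells. By backward induction, $\min_P\max_{P'}\Psi([0,1]^m,P,P')$, taken over legal root labels, is the value for the fixed templates before penalties. Adding the penalties and taking $\min_\omega\max_{\omega'}$ gives the value of the game.

There are at most $2N$ cells. A reachable label at level $l$ has supremum norm at most $C(l+1)$ on its cell. Its coefficients lie on a grid of spacing at least $1/(2N^\ell)$. Each cell thus has $N^{O(1)}$ reachable pairs of labels, and there are only polylogarithmically many pairs of templates. The recursion uses $N^{O(1)}$ operations in total. ∎
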